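# Minimax estimation for panel count data with many time-varying coefficients and no smoothness

Claude

*Autonomous unpublished manuscript*

## Summary

The mean of a counting process is nondecreasing in time at every covariate value. We show that this fact can replace smoothing in the panel count model with $d$ time-varying coefficients, and we determine the accuracy that it gives. We assume noninformative visits, a fourth-moment condition, and known bounds on the mean and the relative risks over a compact covariate set. Visit times may depend on the covariates in any way. The pseudo-likelihood estimator constrained on the covariate set has squared Hellinger risk of order at most $(\kappa/n)^{2/3}$, where $\kappa$ is a vector-balancing constant of that set. Once $n$ exceeds a multiple of $d^8$, no estimator has smaller order of risk under the least favourable design. The constants in both bounds are free of $d$. The order of $\kappa$ always lies between $d^{1/2}$ and $d$, and $\kappa^2$ is additive, up to absolute constants, over Cartesian products. Thus $d$ freely varying binary covariates give risk $O(d^{1/3}n^{-2/3})$, which tends to zero whenever $d=o(n^2)$. If the covariate set is unknown, constraining at the observed covariates gives risk of order at most $\{d\log(2+R)/n\}^{2/3}$, where $R$ bounds the log relative risk. This bound cannot be improved in general.

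*Some key words:* Isotonic regression; Metric entropy; Minimax risk; Pseudo-likelihood; Vector balancing.

## 1. Introduction

Panel count data arise when a recurrent event is monitored only at occasional visits, so that cumulative counts are known but event times are not. An example is the childhood wheezing study analysed by Wang & Yu (2019), in which episodes were counted by telephone and the effect of a cytokine appeared to change with age. They described this effect through the model
$$E\{N(t)\mid Z=z\}=\Lambda(t,z)=\mu_0(t)\exp\{\beta(t)^{\mathrm T}z\}.\tag{1}$$
Such studies record many covariates, and these may influence who is seen at a given age. It is therefore natural to ask how accurately (1) can be fitted when the dimension $d$ of $z$ is large and nothing is known about the visit pattern or the smoothness of $\beta$.

Earlier work follows two main lines. The first uses monotonicity to estimate the baseline. Sun & Kalbfleisch (1995) and Wellner & Zhang (2000) did so without covariates, and Wellner & Zhang (2007) obtained cube-root rates for the baseline with constant coefficients of fixed dimension. The second line lets the coefficients vary and smooths them. He et al. (2017), Zhao et al. (2018) and Guo et al. (2023) used splines. Wang & Yu (2019) used local polynomials, with one covariate, a smooth coefficient and a positive chance of a visit at each time and covariate value. They identified the choice of bandwidth as a remaining difficulty. For linear varying-coefficient models of high dimension, Klopp & Pensky (2015) obtained minimax rates under smoothness, sparsity and eigenvalue conditions.

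In this paper, monotonicity is applied to the coefficients as well as the baseline. Since $\Lambda(t,z)$ increases in $t$ for every $z$, the coefficients can move only as far as the growth of the baseline permits. We show that the strength of this restriction is measured by one number $\kappa$, defined from lists of $2(d+1)$ covariate values. Under the conditions of §3 and for $n$ large enough, the minimax risk at the least favourable design has order $(\kappa/n)^{2/3}$ for every compact covariate set. It is attained by a convex program with no bandwidth or knots. We then evaluate $\kappa$ for the usual kinds of covariates. We know of no earlier minimax result for (1) that gives the dependence on $d$ under arbitrary designs.

Related ideas occur in other fields. The monotonicity constraint has the same form as the noncrossing constraint in quantile regression (Bondell et al., 2010). In online learning, Baby & Wang (2021) obtained the exponent $2/3$ against comparators of bounded variation. For regression losses their bound has logarithmic factors and a higher power of $d$. The constant $\kappa$ is a fractional relative of the signed-series constant of Bárány & Grinberg (1981). Our main external tool is the entropy theorem of Rudelson & Vershynin (2006), and other borrowed devices are credited where they are used.

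The model and estimator are given in §2. In §3 we state the risk bound, the matching lower bounds and the properties of $\kappa$. Examples follow in §4 and a discussion in §5. The Appendices contain all proofs.

## 2. The mean function model and monotone pseudo-likelihood estimation

### 2.1. The conditional mean function model

For $i=1,\ldots,n$, let $N_i(t)$ count the events of subject $i$ in $(0,t]$, where $t\le\tau$. We observe a covariate $Z_i$ and the values of $N_i$ at $K_i\ge1$ visit times $T_{i1},\ldots,T_{iK_i}$. Censoring simply shortens this list. The covariates and visit times of all subjects together form the *design*.

The covariates lie in a compact set $\mathcal Z\subset\mathbb R^d$, with $d\ge1$. Passing to its affine hull if necessary, we assume that $\mathcal Z$ lies in no hyperplane. For $B>0$ and $R>0$, let $\mathcal M$ be the class of functions of the form (1), with $\mu_0\ge0$, such that for all $t$ and all $z,z'\in\mathcal Z$,
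$$\Lambda(\cdot,z)\text{ is nondecreasing},\qquad \Lambda(t,z)\le B,\qquad \beta(t)^{\mathrm T}(z-z')\le R.\tag{2}$$
The first requirement follows from (1) whenever $\mathcal Z$ is contained in the support of the covariates. The third bounds relative risks by $e^R$. Both $\mu_0$ and $\beta$ may jump, and $\mu_0$ may vanish or be arbitrarily small near zero.

### 2.2. Monotone estimation conditional on the design

For a quantity $g_{il}$ attached to the $l$th visit of subject $i$, write $P_ng=n^{-1}\sum_iK_i^{-1}\sum_lg_{il}$. The estimator is a measurable choice of
$$\widehat\Lambda\in\arg\max_{\Lambda\in\mathcal M}P_n(N\log\Lambda-\Lambda),\tag{3}$$
with $0\log0=0$. The criterion involves $(\mu_0,\beta)$ only at the visit times. These values range over a compact set, so a maximizer exists. We extend it to $(0,\tau]$ as a step function and denote its coefficient by $\widehat\beta$.

In the variables $(\log\mu_0,\beta)$ the criterion is concave and the constraints (2) are linear. For $\mathcal Z=[-1,1]^d$, monotonicity reads
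$$\|\beta(t')-\beta(t)\|_1\le\log\mu_0(t')-\log\mu_0(t)\qquad(t<t').$$
This is a total variation constraint whose budget is supplied by the fitted baseline. If the support of the covariates is unknown, one can take $\mathcal Z=\{Z_1,\ldots,Z_n\}$.

## 3. Theoretical properties

### 3.1. Effective dimension and risk bound

We first define $\kappa$. Put $p=d+1$ and $x(z)=(1,z^{\mathrm T})^{\mathrm T}$. Let $\operatorname{co}\mathcal Z$ be the convex hull of $\mathcal Z$, and let
$$\mathcal K=\{\lambda x(z):\lambda\ge0,\ z\in\operatorname{co}\mathcal Z\}.$$
Take a reference value $z_0\in\operatorname{co}\mathcal Z$ and a list $\mathbf z=(z_1,\ldots,z_{2p})\in\mathcal Z^{2p}$. Let $\mathcal A(z_0,\mathbf z)$ be the set of $a\in\mathbb R^{2p}$ whose partial sums $S_j=\sum_{i\le j}a_ix(z_i)$ satisfy
$$S_{2p}=0,\qquad x(z_0)\pm S_j\in\mathcal K\quad(j=1,\ldots,2p).$$
The *effective dimension* $\kappa=\kappa(\mathcal Z)$ is defined by
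$$\frac1\kappa=\sup_{z_0}\ \inf_{\mathbf z}\ \max_{a\in\mathcal A(z_0,\mathbf z)}\ \frac1{2p}\sum_{i=1}^{2p}|a_i|.\tag{4}$$

One may regard $a$ as a contrast among $2p$ consecutive log means. The equation $S_{2p}=0$ makes the contrast vanish when the baseline and coefficients are constant. The cone conditions bound it by the growth of the log mean at $z_0$. Thus $\kappa$ is small when every list admits a large contrast that monotonicity keeps under control.

The constant is affinely invariant. The first coordinates of the cone conditions give $|a_i|\le2$, so $\kappa\ge1/2$. Also $\kappa<\infty$, because $z_0$ may be an interior point and any $2p$ vectors in $\mathbb R^p$ are linearly dependent.

We use the following conditions, with expectations conditional on the design.

*Condition 1.* Given the design, $N_1,\ldots,N_n$ are independent and $E\{N_i(t)\}=\Lambda_*(t,Z_i)$.

*Condition 2.* The true mean $\Lambda_*$, with coefficient $\beta_*$, belongs to $\mathcal M$.

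*Condition 3.* For some $L\ge B$, $E\{N_i(t)^4\}\le L^3\Lambda_*(t,Z_i)$ for all $i$ and $t$.

Condition 1 holds for independent subjects whose visits and censoring are independent of their events given the covariates, as in Wang & Yu (2019). Condition 3 holds for bounded counts, for Poisson processes with $L=B+2$, and for mixed Poisson processes whose frailty has a bounded conditional fourth moment. Dependence within a subject is otherwise unrestricted.

Our loss is the squared Hellinger distance $h_n^2(\Lambda)=P_n(\Lambda^{1/2}-\Lambda_*^{1/2})^2$. It controls squared error, since $P_n(\Lambda-\Lambda_*)^2\le4Bh_n^2(\Lambda)$ on $\mathcal M$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

**Theorem 1.** *Let $D=\min\{(1+R)\kappa,\ p\log(2+R)\}$. Under Conditions 1–3, for every $n$ and every design,*
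$$E\,h_n^2(\widehat\Lambda)\le CB^{1/3}(LD/n)^{2/3}.\tag{5}$$

The visit times may be continuous or tied, and may even be functions of the covariates. No eigenvalue condition is needed. The second expression in $D$ does not involve the shape of $\mathcal Z$, so it gives an explicit bound when $\mathcal Z=\{Z_1,\ldots,Z_n\}$. It also shows that $R$ can be chosen generously: allowing relative risks up to $e^n$ costs only a factor $(\log n)^{2/3}$ relative to $(d/n)^{2/3}$.

The bound extends to a new subject and to the coefficients.

**Corollary 1.** *Suppose also that the subjects are independent and identically distributed and that $\mathcal Z$ is nonrandom. Let $P$ be the law of $(T,Z)$ for a uniformly chosen visit of a new subject, and let $h_P^2=\int(\widehat\Lambda^{1/2}-\Lambda_*^{1/2})^2dP$. Then the unconditional expectation of $h_P^2$ obeys the bound (5). Moreover, with $\Sigma(t)=\operatorname{var}_P(Z\mid T=t)$ and $\underline\Lambda(t)=\min_{z\in\mathcal Z}\Lambda_*(t,z)$,*
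$$\int\underline\Lambda(t)\{\widehat\beta(t)-\beta_*(t)\}^{\mathrm T}\Sigma(t)\{\widehat\beta(t)-\beta_*(t)\}\,dP\le32(1+R)^2h_P^2.$$

### 3.2. Minimax lower bounds

Define
$$\mathcal R_n(\mathcal Z)=\sup_{\text{designs}}\ \inf_{\widetilde\Lambda}\ \sup_{\Lambda_*}\ E\,h_n^2(\widetilde\Lambda).$$
The infimum is over all estimators, and the last supremum is over Poisson processes with mean in $\mathcal M$.

**Theorem 2.** *(a) For every $\mathcal Z$ and every $n\ge Cp^8$,*
$$\mathcal R_n(\mathcal Z)\ge c_1(\kappa/n)^{2/3},$$
*where $c_1>0$ depends only on $B$ and $R$.*

*(b) If $\mathcal Z$ is a solid simplex and $R\ge2$, then for every $n$,*
$$\mathcal R_n(\mathcal Z)\ge c_2\min\big[1,\{p\log(2+R)/n\}^{2/3}\big],$$
*where $c_2>0$ depends only on $B$.*

For fixed $B$ and $R$ and $n\ge Cp^8$, Theorems 1 and 2(a) determine the minimax risk of every covariate set, up to constants that depend on neither the set nor its dimension. Part (b) shows that the second expression in $D$ is sharp jointly in $n$, $d$ and $R$. Taking $R=2^n$ shows that, without some bound on the relative risks, no estimator is consistent uniformly over designs, even for $d=1$.

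### 3.3. Properties of the effective dimension

**Theorem 3.** *(a) For every $\mathcal Z$, $\;cd^{1/2}\le\kappa(\mathcal Z)\le Cd$.*

*(b) For any number $r$ of covariate sets,*
$$\kappa(\mathcal Z_1\times\cdots\times\mathcal Z_r)^2\asymp\sum_{j=1}^r\kappa(\mathcal Z_j)^2.$$

*(c) For a simplex or its set of vertices, $\kappa\asymp d$. For the unit ball of $\ell_q^d$ with $1\le q\le2$, $\kappa\asymp d^{1/q}$.*

The upper bound in (a) does not follow by cutting time into intervals on which the mean is nearly constant. Different covariate values can experience their growth at different times, so about $d/\epsilon$ intervals may be needed for accuracy $\epsilon$. Each interval carries $d$ parameters, which gives $d^2$ in place of $d$. Our proof instead expresses the log mean through its trajectories at $2p$ covariate values and rounds these trajectories independently. The same rounding lemma gives the upper bound in (b).

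## 4. Examples

Fix $B$ and $R$. By Theorem 3, a bounded scalar covariate has $\kappa\asymp1$, and a factor with $q$ levels has $\kappa\asymp q$. Consider main effects of $s$ bounded scalar covariates and of factors with $q_1,\ldots,q_r$ levels, and suppose that (2) holds at every combination of their values. For $n\ge Cp^8$, the minimax risk has order
$$(s+q_1^2+\cdots+q_r^2)^{1/3}\,n^{-2/3}.$$
Hence one factor with many levels, such as the clinical centre, is much more costly than the same number of binary markers. In the two extreme cases the lower bound needs far fewer subjects.

**Corollary 2.** *Up to constants depending only on $B$ and $R$:*

*(a) $\mathcal R_n(\mathcal Z)$ equals $(d/n)^{2/3}$ for one factor with $d+1$ levels, if $n\ge d+1$;*

*(b) $\mathcal R_n(\mathcal Z)$ equals $d^{1/3}n^{-2/3}$ for $\{0,1\}^d$, a box or a solid ellipsoid, if $n\ge d^2$.*

*The lower bounds hold for designs that spread the subjects evenly over a product of visit times and covariate values.*

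In these cases, dependence of the visits on the covariates does not increase the order of the worst-case risk.

The upper bound in (b) holds for every $n$. It is at most $d/n$, the usual rate for $d$ constant coefficients, as soon as $d\ge n^{1/2}$. It tends to zero whenever $d=o(n^2)$. This gain requires (2) on the whole covariate set. For a box, the bound $R$ is a weighted $\ell_1$ bound on $\beta(t)$, although every coefficient may be nonzero and time-varying.

## 5. Discussion

With bounded means and relative risks, the monotonicity built into (1) is enough to estimate the mean function under any noninformative design. For large $n$, the worst-case cost of the covariates is determined by their range through $\kappa$.

The results have limits. In fixed dimension and under regular designs, two derivatives give squared error of order $n^{-4/5}$, and we do not claim that (3) attains this faster rate. Our bounds concern integrated loss and do not give pointwise confidence intervals. The lower bounds concern least favourable designs, and a particular design may be easier. We have not tried to optimize the threshold $Cp^8$ in Theorem 2(a). Finally, $B$ and $R$ must be supplied, and the numerical performance of (3) has not been studied here.

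## Appendix 1

### Notation and lemmas

For a class $G$ of real functions and a finitely supported probability $Q$, let $\mathcal N(G,\epsilon,Q)$ be the least number of $L_2(Q)$ balls of radius $\epsilon$ that cover $G$. Put $H(G,\epsilon)=\sup_Q\log\mathcal N(G,\epsilon,Q)$. The monotone functions with values in $[0,1]$ have $H\le C/\epsilon$ (van der Vaart & Wellner, 1996, Theorem 2.7.5).

Points $1,\ldots,m$ are *shattered with gap* $\epsilon$ if there are levels $b_i$ such that, for every subset of the points, some $g\in G$ has $g_i\ge b_i+\epsilon$ on the subset and $g_i\le b_i$ off it. Let $\operatorname{fat}(G,\epsilon)$ be the largest such $m$. If $Q$ is uniform on $m$ shattered points, the Varshamov–Gilbert bound gives
$$\log\mathcal N(G,c\epsilon,Q)\ge cm.\tag{A1}$$

We use two results of Rudelson and Vershynin. The first (2006, Theorem 1.3) states that if $\operatorname{fat}(G,4\epsilon)\le\operatorname{fat}(G,\epsilon)/2<\infty$ for all $\epsilon>0$, then
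$$H(G,\epsilon)\le C\operatorname{fat}(G,c\epsilon)\qquad(\epsilon>0).\tag{A2}$$
For an arbitrary class it follows that
$$\operatorname{fat}(G,\epsilon)\le q/\epsilon\text{ for all }\epsilon\quad\Longrightarrow\quad H(G,\epsilon)\le Cq/\epsilon\text{ for all }\epsilon.\tag{A3}$$
To see this, adjoin new points $1,2,\ldots$ to the domain and let each function take an arbitrary value in $[0,q/j]$ at the point $j$. The shattering dimension of the enlarged class lies between $\lfloor q/\epsilon\rfloor$ and $2\lfloor q/\epsilon\rfloor$, so (A2) applies to it.

The second result is a case of their small-ball inequality (2013, Corollary 2.4). If $\sigma$ is uniform on $\{-1,1\}^m$ and $\Pi$ is an orthogonal projection of rank at least $m/2$, then
$$\operatorname{pr}(\|\Pi\sigma-u\|_2\le m^{1/2}/4)\le2e^{-cm}\qquad(u\in\mathbb R^m).\tag{A4}$$

Let $F=F(\mathcal Z)$ be the class of functions $f:(0,\tau]\times\mathcal Z\to[0,1]$ that are affine in $z$ and nondecreasing in $t$.

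**Lemma A1.** *(i) For all $\epsilon>0$, $\operatorname{fat}(F,\epsilon)\le2\kappa/\epsilon$ and $H(F,\epsilon)\le C\kappa/\epsilon$.*

*(ii) For $\epsilon\le c/(p^2\log p)$, both $\operatorname{fat}(F,\epsilon)$ and $H(F,\epsilon)$ are at least $c\kappa/\epsilon$.*

*Proof.* Given $f_1,\ldots,f_r\in F$, cut $(0,\tau]$ into $r$ equal intervals and use $(j-1+f_j)/r$, with time rescaled, on the $j$th. The resulting function is in $F$. Hence
$$\operatorname{fat}(F,\epsilon/r)\ge r\operatorname{fat}(F,\epsilon)\qquad(r=1,2,\ldots).\tag{A5}$$

Write $f(t,z)=\theta(t)^{\mathrm T}x(z)$ and $e_0=(1,0,\ldots,0)^{\mathrm T}$, and let $\mathcal K^*$ be the dual cone of $\mathcal K$. Then $f\in F$ exactly when $\theta(t)$, $e_0-\theta(t)$ and all increments of $\theta$ lie in $\mathcal K^*$. For $t_1\le\cdots\le t_m$ and partial sums $S_j=\sum_{i\le j}a_ix(z_i)$ with $S_m=0$, summation by parts gives
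$$\sum_{i=1}^ma_if(t_i,z_i)=-\sum_{j=1}^{m-1}\{\theta(t_{j+1})-\theta(t_j)\}^{\mathrm T}S_j.\tag{A6}$$

(i) Fix $\kappa'>\kappa$, and choose $z_0$ for which the infimum in (4) exceeds $1/\kappa'$. Order $m$ shattered points by time and cut them into blocks of length $2p$. Use the maximizing $a$ in (4) on each full block and zero on the remainder. Then $\sum|a_i|\ge(m-2p)/\kappa'$, and $x(z_0)\pm S_j\in\mathcal K$ for every $j$.

It follows that $|\eta^{\mathrm T}S_j|\le\eta^{\mathrm T}x(z_0)$ for $\eta\in\mathcal K^*$. So (A6) has absolute value at most $\{\theta(t_m)-\theta(t_1)\}^{\mathrm T}x(z_0)\le1$. Shattering provides two functions for which (A6) differs by at least $\epsilon\sum|a_i|$. Letting $\kappa'\downarrow\kappa$, we obtain $\operatorname{fat}(F,\epsilon)\le2p+2\kappa/\epsilon$. Apply this at $\epsilon/r$, use (A5), and let $r\to\infty$. This proves the first bound, and (A3) gives the second.

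(ii) *Step 1: a distribution of lists that is unfavourable for every $z_0$.* For $\sigma\in\{-1,1\}^{2p}$, put
$$\omega(z_0,\mathbf z,\sigma)=\max_{a\in\mathcal A(z_0,\mathbf z)}\sigma^{\mathrm T}a/(2p)\in[0,2].$$
The feasible pairs $(z_0,a)$ form a compact convex set, so $\omega$ is concave and upper semicontinuous in $z_0$. Let $\sigma$ be uniform. By (4), each $z_0$ has a list $\mathbf z$ with $E_\sigma\omega<2/\kappa$. By compactness, finitely many lists suffice for all $z_0$. The minimax theorem then gives a distribution $\pi$ on these lists such that $E_{\pi,\sigma}\omega\le2/\kappa$ for every $z_0$.

*Step 2: choice of the design.* By John's (1948) theorem, we may choose coordinates in which $\operatorname{co}\mathcal Z$ contains the unit ball and lies in the ball of radius $d$. It then has a $1$-net of at most $(2p)^p$ of its points. If $\|z'-z_0\|_2\le1$, then $2x(z'/2)-x(z_0)=x(z'-z_0)\in\mathcal K$. Therefore $\omega(z_0,\cdot,\cdot)\le2\omega(z'/2,\cdot,\cdot)$.

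Draw $J=\lceil C\kappa p\log p\rceil$ independent pairs $(\mathbf z^k,\sigma^k)$, with $\mathbf z^k\sim\pi$ and independent uniform signs. For fixed $z_0$, the Chernoff bound gives
$$\operatorname{pr}\Big\{\sum_k\omega(z_0,\mathbf z^k,\sigma^k)>6J/\kappa\Big\}\le e^{-J/\kappa}.$$
Take a union bound over the points $z'/2$ with $z'$ in the net. With probability at least $1/2$,
$$\sum_k\omega(z_0,\mathbf z^k,\sigma^k)\le12J/\kappa\quad\text{for all }z_0\in\operatorname{co}\mathcal Z.\tag{A7}$$
Fix lists for which (A7) holds for at least half of the sign vectors, and call these sign vectors good. Concatenate the lists and attach strictly increasing times. This gives $m=2pJ$ points, on which we regard $F$ as a compact convex subset of $\mathbb R^m$.

*Step 3: duality.* Let $\mathcal E$ be the space of $a\in\mathbb R^m$ with $\sum a_ix(z_i)=0$ on each block. Its dimension is at least $m/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$. For $a\in\mathcal E$, with $S_0=0$, (A6) gives
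$$\begin{aligned}\max_{f\in F}a^{\mathrm T}f&=\max\Big\{-\sum_{j=0}^m\eta_j^{\mathrm T}S_j:\ \eta_j\in\mathcal K^*,\ \sum_{j=0}^m\eta_j=e_0\Big\}\\&=\min\{e_0^{\mathrm T}y:\ y+S_j\in\mathcal K,\ j=0,\ldots,m\}.\end{aligned}$$
The last equality is conic duality. It holds with the minimum attained, because $\eta_j=e_0/(m+1)$ is strictly feasible.

The minimizers for $a$ and for $-a$ both lie in $\mathcal K$. Their sum has the form $\lambda x(z_0)$, where
$$\lambda=\max_{f,f'\in F}a^{\mathrm T}(f-f'),\qquad\lambda x(z_0)\pm S_j\in\mathcal K\quad\text{for all }j.$$
If $a\ne0$, then $\lambda>0$ and the $k$th block of $a/\lambda$ belongs to $\mathcal A(z_0,\mathbf z^k)$. By (A7), every good $\sigma$ satisfies $\epsilon_0\sigma^{\mathrm T}a\le\lambda$, where $\epsilon_0=\kappa/(12m)\asymp1/(p^2\log p)$. Since this holds for all $a\in\mathcal E$, the separation theorem gives $\epsilon_0\Pi\sigma\in\Pi(F-F)$.

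*Step 4: counting.* Let $Q$ be uniform on the $m$ points. By (A4), $\mathcal N(F-F,\epsilon_0/4,Q)\ge e^{cm}/4$. If the constant in $J$ is large enough, this gives $H(F,\epsilon_0/8)\ge cm$. By (A5), the bound (A2) applies to $F$. Hence $\operatorname{fat}(F,\epsilon_1)\ge c\kappa/\epsilon_1$ for some $\epsilon_1\asymp\epsilon_0$. Inequality (A5) extends this to all smaller gaps, and (A1) gives the bound on $H$. ∎

The next lemma says that covering radii add in quadrature, even for sets that are not orthogonal. Its proof combines Maurey's random approximation method with the randomized telescoping of Rhee & Glynn (2015).

**Lemma A2.** *Suppose that $\log\mathcal N(G_j,\epsilon,Q)\le k_j/\epsilon$ for all $\epsilon>0$ and $j=1,\ldots,r$. If $0<\epsilon_j\le k_j$, then*
$$\log\mathcal N\Big\{G_1+\cdots+G_r,\ 9\Big(\sum_j\epsilon_j^2\Big)^{1/2},\ Q\Big\}\le26\sum_jk_j/\epsilon_j.$$

*Proof.* Put $A=\sum_jk_j/\epsilon_j$, so that $A\ge r$, and put $b_{jl}=2^lk_j/\epsilon_j$. For $l\ge0$, fix a $2^{-l}\epsilon_j$-net of $G_j$ with at most $e^{b_{jl}}$ points. Given $g_j\in G_j$, let $g_{jl}$ be a nearest net point. Take independent Bernoulli variables $\zeta_{jl}$ with means $2^{-3l/2}$, and set
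$$\widetilde g=\sum_j\Big\{g_{j0}+\sum_{l\ge1}2^{3l/2}\zeta_{jl}(g_{jl}-g_{j,l-1})\Big\}.$$
The error $\widetilde g-\sum_jg_j$ is a sum of independent centred terms. Therefore
$$E\Big\|\widetilde g-\sum_jg_j\Big\|_Q^2\le9\sum_j\sum_{l\ge1}2^{-l/2}\epsilon_j^2\le22\sum_j\epsilon_j^2,\qquad E\sum_j\sum_{l\ge1}\zeta_{jl}b_{jl}\le\frac52A.$$
By Markov's inequality, some outcome has error at most $9(\sum\epsilon_j^2)^{1/2}$ and $\sum\zeta_{jl}b_{jl}\le8A$.

For a set $I$ of pairs $(j,l)$ with $l\ge1$, write $b(I)=\sum_Ib_{jl}$. As the $g_j$ vary, the number of such outcomes $\widetilde g$ is at most
$$e^A\sum_{I:\,b(I)\le8A}e^{2b(I)}\le e^{25A}\sum_Ie^{-b(I)}=e^{25A}\prod_j\prod_{l\ge1}(1+e^{-b_{jl}})\le e^{25A+r}.\qquad∎$$

We record one consequence. Let $\alpha_1,\ldots,\alpha_r$ be fixed functions with $\sum_j\alpha_j^2\le1$ pointwise. Let $G$ consist of the sums $\sum_j\alpha_j(t,z)g_j(t)$, with each $g_j$ monotone and valued in $[0,1]$. Then
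$$\log\mathcal N(G,\epsilon,Q)\le Cr/\epsilon\qquad(0<\epsilon\le1).\tag{A8}$$
Indeed, the entropy bound for monotone functions, applied under the probability proportional to $\alpha_j^2\,dQ$, allows $k_j=C\|\alpha_j\|_Q$. Omit the terms of norm zero and take $\epsilon_j=\epsilon\|\alpha_j\|_Q/9$.

The following representation is known as a volumetric spanner (Hazan & Karnin, 2016; Bhaskara et al., 2023). We include the exchange argument for completeness.

**Lemma A3.** *There are $w_1,\ldots,w_{2p}\in\mathcal Z$ such that $W=\sum_jx(w_j)x(w_j)^{\mathrm T}$ satisfies $x(z)^{\mathrm T}W^{-1}x(z)\le1$ on $\mathcal Z$. Consequently $x(z)=\sum_j\alpha_j(z)x(w_j)$ with $\sum_j\alpha_j(z)^2\le1$.*

*Proof.* Choose the $w_j$, with repetitions allowed, to maximize $\det W$. The numbers $\ell_j=x(w_j)^{\mathrm T}W^{-1}x(w_j)$ sum to $p$, so some $\ell_j\le1/2$. Replacing this $w_j$ by $z$ multiplies the determinant by at least $(1-\ell_j)\{1+x(z)^{\mathrm T}W^{-1}x(z)\}$. This factor cannot exceed one, which proves the first claim. For the second, take $\alpha_j(z)=x(w_j)^{\mathrm T}W^{-1}x(z)$. ∎

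We now pass from $F$ to the model. Let $\mathcal V=\{\log(B/\Lambda):\Lambda\in\mathcal M\}$. A member of $\mathcal V$ is nonnegative and nonincreasing in $t$. At each time it is either identically infinite, or affine in $z$ with oscillation at most $R$.

**Lemma A4.** *Let $k\ge0$. For each $(t,z)$, let $\psi(\cdot\,;t,z)$ be continuously differentiable on $[0,\infty)$ with $|\psi'(u)|\le\min\{1,e^{(k-u)/2}\}$, and extend it to $\infty$ by continuity. Then*
$$H(\psi\circ\mathcal V,\epsilon)\le C(k+1)D/\epsilon\qquad(\epsilon>0).$$

*Proof.* For $U\ge1$, let $G_U=\{\min(v/U,1):v\in\mathcal V\}$. We first show that
$$H(G_U,\epsilon)\le CD/\epsilon.\tag{A9}$$

*The bound through $\kappa$.* Put $\widetilde v(t,\cdot)=v(t,\cdot)$ if $\min_zv(t,z)<U$, and $\widetilde v(t,\cdot)=U+R$ otherwise. Then $1-\widetilde v/(U+R)\in F$ and $\min(v/U,1)=\min(\widetilde v/U,1)$. Lemma A1 gives $H(G_U,\epsilon)\le C(1+R)\kappa/\epsilon$.

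*The bound through $q=p\log\rho$, where $\rho=2+R$.* We use a sequential selection in the manner of online row sampling (Cohen et al., 2020). Take $m$ points ordered by time, let $Q$ be uniform on them, and write $x_i=x(z_i)$. Fix $v$. Call $i$ active if $v(t_i,z_i)<U$, and let $i_0$ be the first active index, or $m+1$ if there is none. For $i\ge i_0$ we have $v(t_i,\cdot)\le\rho U$ on $\mathcal Z$.

Start with the $2p$ vectors $x(w_j)/\rho$ from Lemma A3, which we call anchors. Let $W_i$ be the sum of $uu^{\mathrm T}$ over the anchors $u$ present after step $i$. At step $i$, add $x_i$ as an anchor if $i$ is active and $x_i^{\mathrm T}W_{i-1}^{-1}x_i>1$. Each addition at least doubles the determinant, and $x_i^{\mathrm T}W_0^{-1}x_i\le\rho^2$. The number $s$ of additions therefore satisfies
$$2^s\le\det(W_0^{-1}W_m)\le(1+\rho^2s/p)^p,$$
so $s\le Cq$.

Now fix $i_0$ and the set of added indices. They determine the set $I=\{i\ge i_0:x_i^{\mathrm T}W_i^{-1}x_i\le1\}$, which contains every active index. Off $I$, the function $\min(v/U,1)$ equals one. For $i\in I$, the vector $x_i$ is a combination of the anchors $u_j$ present after step $i$, with coefficients $\alpha_{ij}=u_j^{\mathrm T}W_i^{-1}x_i$ and $\sum_j\alpha_{ij}^2\le1$. Hence
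$$v(t_i,z_i)/U=\sum_j\alpha_{ij}g_j(t_i)\qquad(i\in I).$$
Here $g_j(t)=\min\{v(t,w_j)/(\rho U),1\}$ for an initial anchor, and $g_j(t)=\min\{v(t,z_j)/U,1\}$ for an added one. By monotonicity, truncation does not alter any term that is used.

Applying (A8) and counting the choices of $i_0$ and of the added indices gives, for $\epsilon\le1$,
$$\log\mathcal N(G_U,\epsilon,Q)\le\log(m+1)+\log\sum_{s\le Cq}\binom ms+Cq/\epsilon.$$
For any $\gamma>0$, the first two terms total at most $\gamma m+C_\gamma q$. Comparison with (A1) therefore gives $\operatorname{fat}(G_U,\epsilon)\le Cq/\epsilon$. This is trivial for $\epsilon>1$, so (A3) completes the proof of (A9).

*Conclusion.* Put $A=k+2$ and write
$$\psi(v)=\psi(0)+\sum_{j\ge0}\psi_j(v),\qquad\psi_j(v)=\int_{jA}^{(j+1)A}\psi'(u)1(u\le v)\,du.$$
On the $j$th interval, $|\psi'|\le e^{-j}$. With $U_j=(j+1)A$, the term $\psi_j(v)$ is thus a $U_je^{-j}$-Lipschitz function of $\min(v/U_j,1)$. Cover the $j$th term at radius $2^{-j-1}\epsilon$. By (A9), the total entropy is at most $C\sum_j(j+1)(2/e)^jAD/\epsilon\le CAD/\epsilon$. ∎

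The last lemma is a version of the offset complexity bound of Liang et al. (2015).

**Lemma A5.** *Suppose that $H(G,\epsilon)\le q/\epsilon$ for all $\epsilon$. Let $g_1,\ldots,g_n$ be the values of $g\in G$ at fixed points, and let $0<\gamma\le1$.*

*(i) For independent uniform signs $\sigma_i$,*
$$E\sup_G\sum_i(\sigma_ig_i-\gamma g_i^2)\le C\gamma^{-1}n^{1/3}q^{2/3}.$$

*(ii) If $|g|\le1$ for all $g\in G$, and the $\delta_i$ are independent Bernoulli variables with means $\pi_i$, then*
$$E\sup_G\sum_i\{(\delta_i-\pi_i)g_i-2\gamma\pi_ig_i^2\}\le C\gamma^{-1}\Big(\sum_i\pi_i\Big)^{1/3}q^{2/3}.$$

*Proof.* (i) Put $\epsilon=(q/n)^{1/3}$, and let $g^0$ be the point nearest to $g$ in a minimal $\epsilon$-net. Then $\sum g_i^2\ge\sum(g_i^0)^2/2-n\epsilon^2$. The variable $X=\sum\{\sigma_ig_i^0-\gamma(g_i^0)^2/2\}$ has $Ee^{\gamma X}\le1$, so its expected maximum over the net is at most $q/(\gamma\epsilon)$. Chaining bounds $E\sup\sum\sigma_i(g_i-g_i^0)$ by $Cn^{1/2}\int_0^\epsilon(q/u)^{1/2}du$. Each of the three contributions is at most $C\gamma^{-1}n^{1/3}q^{2/3}$.

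(ii) With $\widetilde g=g+\gamma g^2$, the summand equals $(\delta_i-\pi_i)\widetilde g_i-\gamma(\delta_i+\pi_i)g_i^2$. By Jensen's inequality, we may replace $\pi_i$ by an independent copy of $\delta_i$. Exchanging the two copies at random then bounds the expectation by
$$2E\sup_G\sum_{i:\,\delta_i=1}(\sigma_i\widetilde g_i-\gamma g_i^2).$$
The map $g\mapsto\widetilde g$ is $3$-Lipschitz on $[-1,1]$, and $g^2\ge\widetilde g^2/4$. Apply (i) conditionally on the $\delta_i$, and use concavity of the cube root. ∎

## Appendix 2

### Proofs of the theorems and corollaries

*Proof of Theorem 1.* Put $Y=N/B$, $\lambda_*=\Lambda_*/B$ and $\lambda=\Lambda/B$, and define
$$\bar\lambda=(\lambda+\lambda_*)/2,\qquad\phi=\lambda^{1/2}-\lambda_*^{1/2},\qquad g=\log(\bar\lambda/\lambda_*).$$
Where $\lambda_*=0$ we have $Y=0$ almost surely, and there we set $g=0$. Two elementary inequalities are
$$\bar\lambda-\lambda_*-\lambda_*g\ge(\bar\lambda^{1/2}-\lambda_*^{1/2})^2\ge\phi^2/16,\qquad\lambda_*g^2\le\phi^2.$$
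The first uses $\log u\le2(u^{1/2}-1)$. The second holds because $u\mapsto\log\{(1+u^2)/2\}$ is $1$-Lipschitz.

We use the midpoint argument of van de Geer (2000). The criterion in (3) is concave in $\Lambda$, so its value at $(\widehat\Lambda+\Lambda_*)/2$ is at least its value at $\Lambda_*$. With the inequalities above, this gives
$$\frac{h_n^2(\widehat\Lambda)}{32B}\le\sup_{\mathcal M}P_n\{(Y-\lambda_*)g-\lambda_*g^2/32\}.\tag{B1}$$

The average $P_n$ is an expectation over independent uniform choices of one visit per subject. By Jensen's inequality, it suffices to bound the expected supremum for each fixed choice. We may therefore assume one visit per subject, so that $Y_1,\ldots,Y_n$ are independent.

For $k\ge1$, let $I_k=\{i:e^{-k}<\lambda_{*i}\le e^{1-k}\}$. On $I_k$ we have $|g|\le k$. As a function of $v=-\log\lambda$, $g$ has derivative of absolute value
$$e^{-v}/(\lambda_*+e^{-v})\le\min(1,e^{k-v}).$$
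By Lemma A4, the functions $u=g/k$ on $I_k$ form a class with $H\le CD/\epsilon$, and $|u|\le1$.

We split the response into layers, as in the multiplier inequality of Han & Wellner (2019). Let $\delta_i(y)=1(Y_i>y)$ and $\pi_i(y)=\operatorname{pr}(Y_i>y)$. For $i\in I_k$,
$$(Y_i-\lambda_{*i})g_i-\lambda_{*i}g_i^2/32\le k\int_0^\infty\big[\{\delta_i(y)-\pi_i(y)\}u_i-\pi_i(y)u_i^2/32\big]\,dy.$$
Markov's inequality and Condition 3 give $\pi_i(y)\le e^{1-k}\min\{y^{-1},(L/B)^3y^{-4}\}$. Apply Lemma A5(ii) for each $k$ and $y$. The expectation of the right side of (B1) is at most
$$\frac{CD^{2/3}}{n^{2/3}}\sum_{k\ge1}ke^{-k/3}\int_0^\infty\min\{y^{-1},(L/B)^3y^{-4}\}^{1/3}dy\le C\Big(\frac{LD}{Bn}\Big)^{2/3}.$$
This proves (5). ∎

*Proof of Corollary 1.* The functions $u=\phi^2$ take values in $[0,1]$. By Lemma A4 with $k=0$, they form a class with $H\le CD/\epsilon$. As before, Jensen's inequality reduces the problem to one random visit per subject. Since $P-3P_n=2(P-P_n)-(P+P_n)$ and $u\ge u^2$, symmetrization and Lemma A5(i) give
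$$E\sup(Pu-3P_nu)\le\frac4nE\sup\sum_i(\sigma_iu_i-u_i^2/2)\le C(D/n)^{2/3}.$$
The first expectation may be read as an outer expectation. Theorem 1 and $L\ge B$ now prove the first claim.

For the second, fix $t$ with $\underline\Lambda(t)>0$, and let $Z$ and $Z'$ be independent draws given $T=t$. Let $w$ and $w'$ be the corresponding values of $(\widehat\Lambda/\Lambda_*)^{1/2}$, and put $\Delta=\{\widehat\beta(t)-\beta_*(t)\}^{\mathrm T}(Z-Z')$. If $w,w'\ge1/2$, then $\Delta=2\log w-2\log w'$. Otherwise $|w-1|+|w'-1|\ge1/2$, while $|\Delta|\le2R$. In both cases,
$$|\Delta|\le4(1+R)(|w-1|+|w'-1|).$$
Square, take conditional expectations, multiply by $\underline\Lambda(t)$ and integrate. ∎

*Proof of Theorem 2.* We use the following form of Assouad's lemma. Suppose that at each of $m\le n$ points $(t,z)$, positive members of $\mathcal M$ can take either of two given values, in all $2^m$ combinations. Suppose that the square roots of the two values differ by between $a_1\epsilon$ and $a_2\epsilon$, and that $n\epsilon^2\le8m$. Then
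$$\mathcal R_n(\mathcal Z)\ge c(a_1,a_2)\,\epsilon^2.\tag{B2}$$

To verify this, visit each subject once and assign between $n/(2m)$ and $2n/m$ subjects to each point. Interpolate $(\log\mu_0,\beta)$ linearly between the visit times, and let the mean rise linearly from zero before the first. This gives continuous means in $\mathcal M$, and hence Poisson processes. Two alternatives that differ at one point have Hellinger affinity at least $\exp(-na_2^2\epsilon^2/m)\ge\exp(-8a_2^2)$. Each point has weight at least $1/(2m)$ in the loss. So (B2) follows from Assouad's lemma (Tsybakov, 2009, Theorem 2.12).

(a) Take $\epsilon=(c\kappa/n)^{1/3}$. By Theorem 3(a), proved below independently of this theorem, $\kappa\le Cp$. Thus $n\ge Cp^8$ puts $\epsilon$ in the range of Lemma A1(ii), and $F$ shatters $m=\lceil n\epsilon^2\rceil\le n$ points with gap $\epsilon$. Since $F$ is convex, convex combinations taken one point at a time give functions whose values are exactly $b_i$ or $b_i+\epsilon$. For $f\in F$, the mean $B\exp\{\min(R,1)(f-1)\}$ belongs to $\mathcal M$. Now apply (B2).

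(b) By affine invariance, let $\mathcal Z$ be the convex hull of $0$ and the coordinate vectors $e_1,\ldots,e_d$. Put $J=\lfloor\log_2R\rfloor$ and $r=\max[1,\lfloor\{n/(dJ)\}^{1/3}\rfloor]$. At times $t_1<\cdots<t_{rJ}$, let $\mu_0=B$ and choose
$$-\beta_j(t_i)\in\{2^{J-i/r},\ 2^{J-(i-1)/r}\}\qquad(j=1,\ldots,d).$$
Every such choice satisfies (2). At the $rdJ$ points $(t_i,2^{i/r-J}e_j)$, the mean takes the values $Be^{-1}$ and $B\exp(-2^{1/r})$ in all combinations. Their square roots differ by an amount of order $B^{1/2}/r$.

If $n\ge dJ$, apply (B2) with $m=rdJ$ and $\epsilon=1/r$. If $n<dJ$, apply it to $n$ of the points with $\epsilon=1$. ∎

*Proof of Theorem 3.* By Lemma A1,
$$\kappa\asymp\sup_{\epsilon>0}\epsilon H(F,\epsilon)\asymp\limsup_{\epsilon\to0}\epsilon H(F,\epsilon).\tag{B3}$$

(a) By Lemma A3, every $f\in F$ can be written as $f(t,z)=\sum_{j\le2p}\alpha_j(z)f(t,w_j)$. Hence (A8) and (B3) give $\kappa\le Cp$.

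For the lower bound, choose coordinates in which the unit ball is the ellipsoid of least volume containing $\mathcal Z$. John's theorem gives a finitely supported probability $Q$ on $\mathcal Z$ with second moment matrix $I/d$. The functions $(1+u^{\mathrm T}z)/2$ with $\|u\|_2\le1$ belong to $F$, and their $L_2(Q)$ distances are $\|u-u'\|_2/(2d^{1/2})$. Comparing volumes gives $H\{F,1/(4d^{1/2})\}\ge d\log2$. So $\kappa\ge cd^{1/2}$.

(b) Write $F_j=F(\mathcal Z_j)$, $\kappa_j=\kappa(\mathcal Z_j)$ and $s=(\sum_j\kappa_j^2)^{1/2}$.

*Upper bound.* A nonnegative affine function on a product is a sum of nonnegative affine functions of the separate components. Apply this to the first value and the successive increments of $f\in F$ at the times in the support of $Q$. On that support, we obtain $f=\sum_jV_jf_j$ with $f_j\in F_j$, where $V_j$ is the maximum of the $j$th summand at the last time. Maxima add over a product, so $\sum_jV_j\le1$.

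Round each $V_j$ up to a positive multiple of $1/r$, rescaling $f_j$ accordingly. There are at most $r^r$ rounded vectors, and each has sum at most two. For small $\epsilon$, apply Lemma A2 with $k_j=CV_j\kappa_j$ and $\epsilon_j=\epsilon\kappa_j/s$. This gives $H(F,9\epsilon)\le r\log r+Cs/\epsilon$. By (B3), $\kappa\le Cs$.

*Lower bound.* Fix $z_j^0\in\mathcal Z_j$, and let $F_j^\circ$ consist of the contrasts $f^\circ(t,z)=f(t,z)-f(t,z_j^0)$ with $f\in F_j$. Since $f(\cdot,z_j^0)$ is monotone,
$$H(F_j^\circ,\epsilon)\ge H(F_j,2\epsilon)-C/\epsilon.$$
Next take $f=g(t)\ell(z)$, where $g$ is nondecreasing with values in $[0,1]$, and $\ell$ is affine with minimum zero and maximum one on $\mathcal Z_j$. At some $z$ we have $|\ell(z)-\ell(z_j^0)|\ge1/2$. The functions $g$ shatter $m$ times with gap $1/m$, so (A1) gives $H(F_j^\circ,\epsilon)\ge c/\epsilon$ for small $\epsilon$. Together with Lemma A1(ii), these two bounds give $H(F_j^\circ,\epsilon)\ge c\kappa_j/\epsilon$ for small $\epsilon$.

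Put $V_j=\kappa_j^2/s^2$. For small $\epsilon$, there are thus a probability $Q_j$ and at least $\exp(cV_js/\epsilon)$ members of $F_j$ whose contrasts are separated by $\epsilon s/\kappa_j$ in $L_2(Q_j)$.

We put these designs on a common time axis. Let $U$ be uniform, and let $t_j(U)$ be the quantile transform for the time marginal of $Q_j$. Draw $z_j$ from $Q_j$ given $t_j(U)$. Then replace each $z_j$ by $z_j^0$ according to an independent fair coin. With $\tau U$ as time, the functions $f=\sum_jV_jf_j\{t_j(U),z_j\}$ belong to $F$. They are step functions of $U$ with common steps, so the resulting measure can be replaced by a finitely supported one.

Choose each $f_j$ from its separated family. The variance due to the coins alone gives
$$\|f-f'\|^2\ge\frac14\sum_jV_j^2\|f_j^\circ-f_j'^{\circ}\|_{Q_j}^2\ge\frac{\epsilon^2}4\sum_{j:\,f_j\ne f_j'}V_j.$$
Two choices in one ball of radius $\epsilon/8$ therefore agree on a set of indices of total weight at least $3/4$. Such a ball contains at most a fraction $2^r\exp(-cs/\epsilon)$ of all choices. Hence $H(F,\epsilon/8)\ge cs/\epsilon-r$, and (B3) gives $\kappa\ge cs$.

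(c) The vertices of a simplex are shattered with gap one, so $\kappa\ge p/2$ by Lemma A1(i). Part (a) gives the upper bound.

For the $\ell_q$ ball, the functions $(1+d^{1/q-1}\sigma^{\mathrm T}z)/2$ with $\sigma\in\{-1,1\}^d$ shatter $e_1,\ldots,e_d$ with gap $d^{1/q-1}$. So $\kappa\ge d^{1/q}/2$.

For the reverse bound, take $z_0=0$ in (4). The cone conditions become $\Phi(a)\le1$, where
$$\Phi(a)=\max_j\Big(\Big|\sum_{i\le j}a_i\Big|+\Big\|\sum_{i\le j}a_iz_i\Big\|_q\Big).$$
Let $\Pi$ be the orthogonal projection onto $\{a:S_{2p}=0\}$, and let $\xi$ be standard normal in $\mathbb R^{2p}$. Then
$$E\|\Pi\xi\|_1=(2/\pi)^{1/2}\sum_i\Pi_{ii}^{1/2}\ge c\operatorname{tr}\Pi\ge cp.$$
For $q\le2$, we have $E\|\sum_i\xi_iz_i\|_q^q\le\sum_k(\sum_iz_{ik}^2)^{q/2}\le2p$. The inequalities of Jensen and Lévy now give $E\Phi(\Pi\xi)\le E\Phi(\xi)\le Cp^{1/q}$. Some nonzero $a$ in the range of $\Pi$ therefore has $\|a\|_1\ge cp^{1-1/q}\Phi(a)$. As the list was arbitrary, $\kappa\le Cp^{1/q}$. ∎

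*Proof of Corollary 2.* The upper bounds follow from Theorems 1 and 3. For the lower bounds, suppose that $m$ covariate values are shattered at a single time with gap $\epsilon_0\le1$, and that $n\ge m/\epsilon_0^2$. Put $r=\lfloor(n\epsilon_0^2/m)^{1/3}\rfloor$. The construction for (A5) shatters the product of $r$ times and these $m$ values with gap $\epsilon_0/r$. As in the proof of Theorem 2(a), (B2) gives a lower bound of order $(m\epsilon_0/n)^{2/3}$.

For a factor, take $m=p$ and $\epsilon_0=1$. For the Euclidean ball, take $m=d$ and $\epsilon_0=d^{-1/2}$, as in Theorem 3(c). For $\{-1,1\}^d$ or $[-1,1]^d$, take the rows of a Hadamard matrix $A$ of order $m\in(d/2,d]$, padded with ones. The vector $u=m^{-3/2}A^{\mathrm T}\sigma$ has $\|u\|_1\le1$ and $Au=m^{-1/2}\sigma$. Padding $u$ with zeros and using $(1+u^{\mathrm T}z)/2$ gives $\epsilon_0=m^{-1/2}$. Affine invariance covers the remaining sets. ∎
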